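# Is an Honest Forest Still Honest on Adaptively Collected Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

An honest tree chooses its splits without seeing the outcomes that it later averages. It may see actions, however, and in a bandit log later actions are computed from earlier outcomes. We ask how much a forest can be harmed by what its trees read from the actions. For $n$ rows, $K$ actions and subsamples of size $s$, we determine the worst-case squared error due to noise up to constants. At a fixed context it is $\min\{1,s^2\log K/n\}$. Averaged over contexts, with overlap $\varepsilon$ and leaves of mass at most $1/(\varepsilon s)$, it is $\min\{1,s\log K/(\varepsilon n)\}$. On i.i.d. data both are $O(s/n)$. Thus one policy update can make an honest regular forest inconsistent at a point throughout the Wager–Athey range of $s$, while subsampling still protects its average accuracy. Trees that ignore the estimation sample altogether lose only a logarithm. As an application, we close a gap in the regret analysis of the forest bandit of Ye, Lin, Xie and Lui, and improve its exponent.

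## 1 Introduction

A company that personalizes advertisements refits its model on data that earlier models collected. Ye et al. [21] propose to do this with an honest forest, which they call the $\epsilon$-decreasing multi-action forest (Fst). Their analysis shuffles the feedback, treats it as i.i.d., and applies the theory of Wager and Athey [19]. Example 1 shows what shuffling does not remove.

**Example 1.** Users 1 and 2 see ad 1, and each clicks with probability $1/2$. User 3 comes later, from another segment. She is shown ad 1 if user 1 clicked, and ad 2 otherwise. A tree puts a new user in the leaf of user 1 if user 3 saw ad 1, and in the leaf of user 2 otherwise. The splits use no clicks, so the tree is honest. Yet its predicted click rate has mean $3/4$.

Subsampling offers some protection, because user 3 is seldom drawn together with user 1. But the action of user 3 could summarize many earlier users. The question is: *how much honesty does subsampling buy back?* Table 1 gives the answer.

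**Table 1.** Worst-case mean squared error due to noise, for bounded outcomes and $4/\varepsilon\le s\le n/4$, $\varepsilon\le 1/(2K)$. The last column is for leaves of mass at most $1/(\varepsilon s)$. Blind trees do not look at the estimation sample when splitting.

| Data and trees | At a fixed context | Averaged over contexts |
|---|---|---|
| i.i.d., honest (classical) | $O(s/n)$ | $O(s/n)$ |
| adaptive, honest | $\Theta(\min\{1,\frac{s^2\log K}{n}\})$ | $\Theta(\min\{1,\frac{s\log K}{\varepsilon n}\})$ |
| adaptive, blind | $O(\frac{sd\log n}{n})$ | $O(\frac{sd\log n}{n})$ |

We make three contributions.

**• Matching error bounds.** We bound the noise of every subsampled honest smoother under every policy. The bound needs no propensity weights, no stability of the splits and no lower bound on the leaf size. A policy that is updated only once attains it.

**• A threshold at $s=\sqrt n$.** Pointwise consistency can fail once $s$ is of order $\sqrt n$, even for regular trees and overlap $1/4$. Blind trees have no such threshold.

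**• Regret bounds.** We prove regret bounds for Fst, with or without logged data, that account for the adaptivity. With two features and $\alpha=0.2$, the rate stated in [21] is about $T^{0.97}$. Ours is about $T^{0.89}$ under the same moment condition, and $T^{0.86}$ for sub-Gaussian outcomes.

## 2 Model & Problem Formulation

### 2.1 Model of the Data

User $i\in[n]$ has a context $x_i\in[0,1]^d$ and potential outcomes $Y_i=(Y_i(1),\dots,Y_i(K))$, with $K\ge2$. The pairs $(x_i,Y_i)$ are i.i.d. A *policy* chooses $a_i\in[K]$ from $x_i$, the earlier rows and an independent random seed. Row $i$ is $(x_i,a_i,y_i)$, where $y_i=Y_i(a_i)$. The policy has *overlap* $\varepsilon$ if every action has probability at least $\varepsilon$, given the earlier rows and $x_i$.

Write $\mu(x,a)=\mathbb E[Y_i(a)\mid x_i=x]$. Fix a target action $a$, and let $\xi_i=Y_i(a)-\mu(x_i,a)$. Unless stated otherwise, $\xi_i$ is $\sigma$-sub-Gaussian given $x_i$.

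### 2.2 Model of the Forest

A tree receives a random seed $\zeta$ and two disjoint, uniformly random sets of rows. These are the *estimation sample* $S$, of size $s\le n/4$, and a set $J$, of size $0$ or $s$. We write $\mathbb E_*$ for expectation over $(J,S,\zeta)$ with the data held fixed.

**Definition 1 (honest).** An *honest smoother* predicts $\sum_{i\in S}w_i(x)y_i$, where $w_i=0$ unless $a_i=a$, and $\sum_i|w_i(x)|\le1$. The weights may depend on $\zeta$, on the rows in $J$, and on the contexts and actions in $S$. They may not depend on the outcomes in $S$.

This includes the double-sample trees and propensity trees of [19] and the multi-action trees of [21]. A tree makes axis-parallel splits and averages the action-$a$ rows of $S$ in the leaf of $x$. If there are none, it either predicts $0$ or uses the nearest ancestor that has some.

**Definition 2 (blind).** A tree is *blind* if its splits depend only on $\zeta$ and the rows in $J$.

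The forest and its noise are

$$\hat\mu(x,a)=\mathbb E_*\sum_{i\in S}w_i(x)y_i,\qquad Z(x)=\mathbb E_*\sum_{i\in S}w_i(x)\xi_i .$$

We write $\hat\mu_B$ for the average of $B$ independently drawn trees. For a probability measure $\nu$ on contexts, $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm. A smoother has *influence at most $v$* if $\int|w_i|\,d\nu\le v$ always holds. The value $v=1$ is always valid. For a tree that averages within leaves, any bound on the $\nu$-mass of the leaves is valid.

### 2.3 Problems

For i.i.d. rows, $Z(x)$ is a centered U-statistic, and Hoeffding's variance bound [12] gives $\mathbb EZ(x)^2\le2\sigma^2s/n$. We ask: *(1) How large can $Z$ be under an adaptive policy? (2) Does pointwise consistency survive? (3) What regret does Fst have?*

## 3 General Error Bounds

All proofs are in Appendix A.

### 3.1 Upper Bound

**Theorem 1 (General upper bound).** *Take any policy and any honest smoother with influence at most $v$ under $\nu$. Let $H=2s\log K$. Then*

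$$\mathbb E\|Z\|_\nu^2\le\frac{4\sigma^2s}{n}\,(1+2vH).$$

*With probability at least $1-\delta$, $\|Z\|_\nu^2$ obeys the same bound with $H+\log(1/\delta)$ in place of $H$. For a blind tree and a point mass $\nu$, both statements hold with $v=1$ and $H=(4d+1)\log(n+1)$.*

Here $H$ bounds the information that the actions in one subsample can carry. One row affects at most a fraction $v$ of the contexts, so this information must be divided among about $1/v$ regions. Theorem 1 does not require overlap.

### 3.2 Lower Bound

Call a policy *two-stage* if it uses a fixed action distribution for the first $\lfloor n/2\rfloor$ rows and one fitted randomized rule afterwards. A tree rule is *symmetric* if it ignores the order of its rows.

**Theorem 2 (Matching lower bound).** *Let contexts be uniform on $[0,1]$, and let all potential outcomes be independent fair signs. Let $\varepsilon\le1/(2K)$, and let $G$ be an integer with $1\le G\le\varepsilon s/4$. There are a two-stage policy with overlap $\varepsilon$, a measure $\nu$, and a symmetric honest tree with influence at most $1/G$, such that*

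$$\mathbb E\|Z\|_\nu^2\ge c\min\Big\{1,\frac{s^2\log K}{Gn}\Big\}.$$

*The constant $c>0$ is absolute. All leaves have length at most $1/(\varepsilon s)$. One can take $\nu$ uniform on a set of length $G/(3\varepsilon s)$, or a point mass if $G=1$.*

With $v=1/G$, Theorems 1 and 2 agree up to constants in $n$, $s$, $K$ and $v$. The choices $G=1$ and $G=\lfloor\varepsilon s/4\rfloor$ give the middle row of Table 1.

## 4 Case Study I: Prediction at a Fixed Context

Ye et al. call a tree *$\alpha$-regular* at $x$ if two conditions hold. Each split leaves a fraction at least $\alpha$ of the rows on each side. The leaf of $x$ has at least $m$ rows of every action and fewer than $2m-1$ rows of some action.

Some subsamples admit no such tree, so every rule needs a default. The next theorem works for any default.

**Theorem 3 (Regularity does not help).** *Use the contexts and outcomes of Theorem 2, with $K=2$, $J=\emptyset$, $m\ge2$ and $x_0=1/4$. Let $\mathcal T_0$ be any symmetric honest tree rule. For all sufficiently large $s$, there are a two-stage policy with overlap $1/4$ and a symmetric honest rule $\mathcal T$ with the following properties.*

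1. *On each subsample, $\mathcal T$ returns either the tree of $\mathcal T_0$ or a tree that is $\frac14$-regular at $x_0$.*
2. *Its forest satisfies $|\mathbb E\hat\mu(x_0,1)-\mu(x_0,1)|\ge c_m\min\{1,s/\sqrt n\}$, where $c_m>0$ depends only on $m$.*

For fixed $K$, Theorems 1 and 3 show that the pointwise noise vanishes in the worst case if and only if $s=o(\sqrt n)$. The central limit theorem of [19] and the tuning of [21] both use $s=n^\beta$ with $\beta>0.87$. In that range the bias can stay bounded away from zero.

Step 4 in the proof of [21, Theorem 7] derives a pointwise error bound from overlap by shuffling the rows. Theorem 3 shows that this implication is false. It does not show that the particular policy run by Fst creates such a bias.

The remedy is to hide the *contexts and actions* of the estimation sample from the splitting rule, together with its outcomes. On i.i.d. data, honest and blind trees share the bound $O(s/n)$. On adaptive data their worst cases differ by a factor of at least order $s/\log n$ when $s\le\sqrt n$.

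## 5 Case Study II: Contextual Decision

Regret depends on the average error over contexts, so it can withstand the failure above. In this section contexts are uniform on $[0,1]^d$ and each $\mu(\cdot,a)$ is Lipschitz, as in [19, 21]. Empty leaves use the nearest ancestor.

### 5.1 Estimation Error

The *growing sample* is $J$ for a blind tree and $S$ otherwise.

**Definition 3 (admissible).** Let $0<\alpha\le1/2$, $0<q\le1/d$ and $M\ge1$. A tree is *admissible* if:

1. each split leaves at least a fraction $\alpha$ of the node's growing sample on each side;
2. every node with at least $M$ growing-sample rows of each action is split;
3. given the data and the splits above it, such a node is split along each coordinate with probability at least $q$.

The regular random-split trees of [21] are admissible, with $M=2m-1$ and $q=\pi'/d$ in their notation. Let $\gamma\in(0,1]$ be the unique solution of

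$$q\big(\alpha^{2-\gamma}+(1-\alpha)^{2-\gamma}\big)+(1-q)2^\gamma=1.\tag{1}$$

The left side increases strictly in $\gamma$, is below $1$ at $\gamma=0$, and is at least $1$ at $\gamma=1$.

We distinguish three cases by a number $k$:

- $k=0$: blind trees and sub-Gaussian noise.
- $k=1$: honest trees and sub-Gaussian noise.
- $k=3$: honest trees and noise with only a bounded conditional third absolute moment, as in [21].

**Theorem 4 (Error under any policy).** *Let the trees be admissible, let $B\ge n$, and fix $0<\gamma'<\gamma$. There is a constant $C$, independent of $n$, $s$, $\varepsilon$ and the policy, such that the following holds. If the policy has overlap $\varepsilon$ and $\varepsilon s\ge C\log n$, then*

$$\mathbb E\int|\hat\mu_B(x,a)-\mu(x,a)|\,dx\le C\Big(\frac{\log n}{\varepsilon s}\Big)^{\gamma'}+C\sqrt{\frac{s\log n}{\varepsilon^kn}} .$$

*For $k=3$, add $C(\varepsilon\log n+n^{-1/6})$ to the right side.*

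### 5.2 Regret of Fst

Fix $0<\kappa<\beta<1$. The data begin with $I\ge0$ logged rows. If $I>0$, they may come from any policy with overlap $I^{-\kappa}/K$, including an adaptive one. For $i=I+1,\dots,I+T$, Fst proceeds as follows.

1. Fit $B\ge n$ admissible trees to all $n=i-1$ earlier rows, with $s=\lceil n^\beta\rceil$.
2. With probability $i^{-\kappa}$, play a uniformly random action. Otherwise play $\arg\max_a\hat\mu_B(x_i,a)$.

While $s>n/4$, the greedy choice is arbitrary. The regret is

$$\mathrm{Reg}(T)=\sum_{i=I+1}^{I+T}\mathbb E\big[\max_a\mu(x_i,a)-\mu(x_i,a_i)\big].$$

**Theorem 5 (Regret of Fst).** *Let $r=\min\{\kappa,\ \gamma(\beta-\kappa),\ (1-\beta-k\kappa)/2\}$. For every $\omega>0$ there is a constant $C$, independent of $I$ and $T$, such that*

$$\mathrm{Reg}(T)\le C\,T\,(I+T)^{-r+\omega}.$$

*The choice $\kappa=\gamma/(1+(3+k)\gamma)$, $\beta=1-(2+k)\kappa$ gives $r=\kappa$. If $\alpha\le0.2$, then in all three cases this exceeds the exponent stated in [21], which is*

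$$r_0=\frac{A}{2+3A},\qquad A=q\,\frac{\log(1/(1-\alpha))}{\log(1/\alpha)}.$$

With $I=0$, Theorem 5 recovers the rate $T^{1-r_0+\omega}$ of [21, Theorem 7] and improves it after retuning. For $q=1/2$ and $\alpha=0.2$ we have $\gamma\approx0.318$. The regret exponents are then about $0.84$, $0.86$ and $0.89$ for $k=0,1,3$, against $0.97$.

Suppose instead that one keeps the tuning of [21], which is $\kappa=r_0$ and $\beta=1-2r_0$. With sub-Gaussian noise, Theorem 5 gives $r=r_0$ for blind trees and $r=r_0/2$ for general honest trees. We do not know whether the latter loss occurs.

## 6 Related Works

The closest work is [21], which supplies the algorithm, and [19], which supplies the class of trees. Blind trees follow the sample splitting of [2, 3]. Further results on the consistency and pointwise behavior of honest forests [5, 7] concern independent rows. Wager and Walther [20] dispense with honesty by using large leaves and concentration over boxes. We borrow their use of boxes, but our leaves may contain a single row. At $\alpha=1/2$, equation (1) reduces to the bias exponent that Klusowski [13] found for centered forests.

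Adaptive collection is known to bias sample means [15], and weighting methods address this when propensities are available [4, 11]. The leak studied here passes through the choice of partition. Bounding selection bias by description length or information goes back to [9, 17]. Blanc [6] shows that subsampling protects adaptively chosen *queries* to i.i.d. data, whereas here the *data* are adaptive. Our upper bound combines the enumeration idea of sample compression [14] with the method of mixtures, in the form used in [1].

Other forest bandits appear in [8, 10]. Algorithms that build their own partitions attain the Lipschitz minimax regret $T^{(d+1)/(d+2)}$ [16], which is smaller than our rates. Oracle reductions avoid adaptivity by fitting one epoch at a time [18]. We know of no earlier error bound that covers small-leaf honest forests with arbitrary splitting rules on pooled adaptive data.

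## 7 Conclusions

Actions carry outcomes past the honesty restriction, and subsampling limits the damage by an amount that we have determined up to constants. The average error remains controlled, while pointwise consistency can fail at $s\asymp\sqrt n$. Blind splitting reduces the loss to a logarithm.

Our lower bounds pair a designed policy with a designed splitting rule. They show what honesty and regularity can guarantee, and make no claim about a particular rule such as CART. We do not claim that the regret exponents in Theorem 5 are optimal.

## Appendix A: Proofs

### A.1 General Upper Bound (Theorem 1)

Rescale so that $\sigma=1$. Condition on all contexts and on the policy's seed. The $Y_i$ are then independent, and $a_i$ is a function of $Y_1,\dots,Y_{i-1}$. We use only that $\xi_i$ is a centered sub-Gaussian function of $(x_i,Y_i)$.

We may assume that $L^2(\nu)$ is finite-dimensional. Indeed, replace each $w_i$ by its conditional expectation under $\nu$ given a finite dyadic partition. This preserves all hypotheses, and the resulting norms increase to $\|Z\|_\nu$ as the partition is refined. Monotone convergence then extends inequality (5) below.

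**Step 1: Insert one row last.** Given $J$, let $R$ be a uniform subset of $[n]\setminus J$ of size $s-1$. For $i\notin J\cup R$, let $\phi_i$ be the weight function of row $i$ when $S=R\cup\{i\}$. With sums over these $i$, define

$$U=\sum_i\phi_i\xi_i,\qquad N=\sum_i|\phi_i|,\qquad V=\sum_i\phi_i\otimes\phi_i .$$

Write $\mathbb E'$ for expectation over $(J,R,\zeta)$. Pairs $(S,i)$ with $i\in S$ correspond to pairs $(R,i)$ with $i\notin J\cup R$. Hence, for every data set,

$$Z=p\,\mathbb E'U,\qquad \mathbb E'N\le\frac1p,\qquad\text{where }p=\frac{s}{n-|J|-s+1}\le\frac{2s}n.\tag{2}$$

**Step 2: Enumerate the other actions.** Fix $(J,R,\zeta)$. For $c\in[K]^{J\cup R}$, let $\phi_i^c$ be the weight that row $i$ would receive if each row $j\in J\cup R$ had action $c_j$ and outcome $Y_j(c_j)$. Define $U^c$ and $V^c$ accordingly. There are at most $e^H$ vectors $c$, and the realized actions are one of them.

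Let $\mathcal F_i$ be generated by the $Y_j$ with $j\le i$ or $j\in J\cup R$. For $i\notin J\cup R$, honesty makes $\phi_i^c$ measurable with respect to $\mathcal F_{i-1}$, and $\xi_i$ is independent of $\mathcal F_{i-1}$. Thus, for every $g\in L^2(\nu)$,

$$\mathbb E\exp\big(\langle g,U^c\rangle-\tfrac12\langle g,V^cg\rangle\big)\le1.$$

Let $\lambda=v/p$, and integrate over $g\sim\mathcal N(0,\lambda^{-1}\mathrm{Id})$. This gives

$$\mathbb E\exp\Big(\tfrac12\langle U^c,(\lambda+V^c)^{-1}U^c\rangle-\tfrac12\log\det(\mathrm{Id}+V^c/\lambda)\Big)\le1 .$$

Bound the log-determinant by $\operatorname{tr}V^c/\lambda$, sum over $c$, and keep only the realized term. Then apply Jensen's inequality to $\mathbb E'$. With $Q=\langle U,(\lambda+V)^{-1}U\rangle$, we obtain

$$\mathbb E\exp\big(\tfrac12\mathbb E'Q-\tfrac1{2\lambda}\mathbb E'\operatorname{tr}V\big)\le e^H.\tag{3}$$

**Step 3: Use the influence bound.** Since $|\phi_i|\le1$, we have $\operatorname{tr}V\le\int N\,d\nu$. By (2), $\mathbb E'\operatorname{tr}V/\lambda\le1/v$. Next, Cauchy–Schwarz gives

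$$\langle g,Vg\rangle=\sum_i\Big(\int g\phi_i\,d\nu\Big)^2\le v\int g^2N\,d\nu .$$

So $V$ is dominated by the operator of multiplication by $vN$, and therefore $Q\ge\int U^2/(\lambda+vN)\,d\nu$. At each context, (2) and Cauchy–Schwarz give

$$Z^2\le p^2\,\mathbb E'[\lambda+vN]\;\mathbb E'\frac{U^2}{\lambda+vN}\le2pv\,\mathbb E'\frac{U^2}{\lambda+vN}.\tag{4}$$

Integrating (4) and substituting into (3), we get

$$\mathbb E\exp\Big(\frac{\|Z\|_\nu^2}{4pv}\Big)\le\exp\Big(H+\frac1{2v}\Big).\tag{5}$$

Jensen's inequality gives the bound in expectation, and Markov's inequality gives the bound in probability.

**Step 4: Blind trees.** Let $\nu$ be the point mass at $x$. The tree does not change with the inserted row $i$. Let $L$ be the last node on the path to $x$ that contains action-$a$ rows of $R$, and let $t$ be their number. Let $L'$ be the next node on the path, or the empty set if $L$ is the leaf. Under the ancestor convention,

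$$\phi_i(x)=\mathbb 1\{a_i=a\}\Big(\mathbb 1\{x_i\in L'\}+\frac{\mathbb 1\{x_i\in L\setminus L'\}}{t+1}\Big).$$

If no such $L$ exists, the formula holds with $L=L'=[0,1]^d$. If empty leaves predict $0$, it holds with $L$ the leaf, $t\ge0$ and $L'=\emptyset$.

Boxes cut at most $(n+1)^{2d}$ subsets out of the contexts. So the vector of bracketed coefficients belongs to a list of size at most $(n+1)^{4d+1}$ that depends only on the contexts. Each member of the list defines predictable weights. Use this list in Step 2 in place of the vectors $c$. ∎

### A.2 Lower Bounds (Theorems 2 and 3)

The target action is $1$. Since $\mu=0$, we have $Z=\hat\mu(\cdot,1)$. We use an integer parameter $m\ge1$, with $m=1$ for Theorem 2.

**Step 1: The policy.** Put $h=1/(\varepsilon s)$, $\ell=\lfloor s/G\rfloor$ and $b=\lfloor\log_2K\rfloor$. Place $G$ consecutive *blocks* of length $h$, with their union centered at $1/4$. They fit inside $[1/8,3/8]$. Divide each block into a left, a middle and a right third. Divide each left third into $\ell b$ equal *bins*.

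Give each block $\ell$ *channels*. These are intervals of length $1/(2s)$, all disjoint and contained in $[1/2,1]$. Assign $b$ of the block's bins to each of its channels, so that every bin has one channel. Choose $2^b$ actions as codewords for the vectors in $\{\pm1\}^b$.

Call row $i$ *early* if $i\le n/2$, and *late* otherwise. Early rows, and late rows outside the channels, play action $1$ with probability $\varepsilon$. Otherwise they play a uniformly random other action.

For a bin $D$, let $\chi_D$ be the sign of the sum of the outcomes of the early action-$1$ rows in $D$. Break ties with an independent fair coin. A late row in a channel plays uniformly with probability $1/2$. Otherwise it *signals*, by playing the codeword for the signs of that channel's $b$ bins. This policy is two-stage and has overlap $\varepsilon$.

**Step 2: Two tree rules.** Take $J=\emptyset$. For each block, let $\mathcal E$ be the event that both of the following hold in $S$.

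- The left, middle and right thirds contain exactly $m$, $0$ and $m$ action-$1$ rows.
- Let $i^*$ be the leftmost of these rows, and let $D$ be its bin. The channel of $D$ contains exactly one row, which we call $j^*$.

If $\mathcal E$ holds and $a_{j^*}$ is a codeword, let $\theta$ be its entry for $D$. Otherwise let $\theta=0$.

The rules $\mathcal T^+$ and $\mathcal T^-$ divide each block into two leaves. Rule $\mathcal T^\pm$ joins the middle third to the right third if $\pm\theta=-1$, and to the left third otherwise. The rest of $[0,1]$ is cut into fixed intervals of length at most $h$. Empty leaves predict $0$. Both rules are symmetric and use no outcomes.

At any point of the middle third, their predictions differ by $\theta(\bar y_{\rm L}-\bar y_{\rm R})$. Here $\bar y_{\rm L}$ and $\bar y_{\rm R}$ are the averages of the action-$1$ outcomes of $S$ in the outer thirds. The difference is $0$ when $\theta=0$.

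**Step 3: The decoding event has constant probability.** A row lies in a given third and has action $1$ with probability $1/(3s)$. It lies in a given channel with probability $1/(2s)$. Positions within the left third are independent of these counts, so

$$\mathbb P(\mathcal E)=\frac{s!}{(m!)^2(s-2m-1)!}\,(3s)^{-2m}(2s)^{-1}\Big(1-\frac3{2s}\Big)^{s-2m-1}.$$

For $m=1$ this is bounded below by an absolute positive constant, because $s\ge4/\varepsilon\ge16$.

The event $\mathcal E$ is independent of the time indices of the sampled rows. Let $\mathcal E'$ be the event that $\mathcal E$ holds, $i^*$ is early, and $j^*$ is late and signals. Then $\mathbb P(\mathcal E')\ge\mathbb P(\mathcal E)/8$.

**Step 4: The bias.** Condition on $S$, the contexts, and all the policy's coins except the tie-breakers. Call this information $\mathcal G$. It determines $\mathcal E$, $i^*$, $j^*$ and all actions in the blocks, and it is independent of the outcomes.

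If $\mathcal E$ fails or $j^*$ does not signal, then $\theta$ is $\mathcal G$-measurable. The expected difference is then $0$.

Otherwise $\theta=\chi_D$. Let $t$ be the number of early action-$1$ rows in $D$, and let $\Sigma_t$ be a sum of $t$ fair signs. For each of these $t$ rows, symmetry gives

$$\mathbb E[\chi_Dy_i\mid\mathcal G]=\frac{\mathbb E|\Sigma_t|}{t}\ge\frac1{\sqrt{3t}}.$$

The inequality follows from Hölder's inequality and $\mathbb E\Sigma_t^4\le3t^2$. For every other action-$1$ row in the block, this conditional expectation is $0$. Consequently,

$$\mathbb E[\theta(\bar y_{\rm L}-\bar y_{\rm R})]\ge\frac1m\,\mathbb E\big[\mathbb 1_{\mathcal E'}(3t)^{-1/2}\big].$$

The event $\mathcal E'$ and the bin $D$ are determined by $S$ and by the contexts and coins of its rows. Each row outside $S$ lies in $D$ and has action $1$ with probability $1/(3s\ell b)$. Since $\ell\ge s/(2G)$,

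$$\mathbb E[t\mid\mathcal E']\le m+\frac{n}{3s\ell b}\le m+\frac{Gn}{s^2b}.$$

By Jensen's inequality, at every point $x$ of every middle third,

$$\mathbb E[\hat\mu^+(x,1)-\hat\mu^-(x,1)]\ge\frac{\mathbb P(\mathcal E)}{8\sqrt3\,m}\Big(m+\frac{Gn}{s^2b}\Big)^{-1/2}.\tag{6}$$

Let $\nu$ be any probability measure that gives mass $1/G$ to each middle third. Both rules have influence at most $1/G$. For one of them, $|\mathbb E\int Z\,d\nu|$ is at least half the right side of (6). Cauchy–Schwarz and $b\ge\frac12\log K$ complete the proof of Theorem 2.

**Step 5: Regular trees.** Take $K=2$, $\varepsilon=1/4$ and $G=1$, so that $x_0$ lies in the middle third. Add two requirements to $\mathcal E$.

- The thirds contain exactly $m$, $0$ and $m$ action-$2$ rows of $S$.
- At least $2m$ rows of $S$ lie on each side of the block.

A row lies in a given third and has action $2$ with probability $1/s$. The six counts in the block and the count in the channel therefore converge to independent Poisson variables with positive means. The second requirement fails with probability tending to $0$. Hence $\mathbb P(\mathcal E)$ is at least a positive constant depending on $m$, for all large $s$.

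Off $\mathcal E$, let both rules return the tree of $\mathcal T_0$. On $\mathcal E$, divide the block as in Step 2. Divide the rows on each side of the block into consecutive leaves of $2m$ to $4m-1$ rows. The leaf of $x_0$ has exactly $m$ rows of each action, and $m<2m-1$.

It remains to produce these leaves by balanced splits. In a node made of at least two leaves, take a leaf that contains the median of the node's rows. Let $z$ be the number of rows in the larger of its two flanks. Then $z\ge2m$, and $z$ is at most half the node's size. The node's size is at most $2z+4m\le4z$. Cutting off this flank thus leaves at least a quarter of the rows on each side. Recursion gives a $\frac14$-regular tree.

Step 4 applies unchanged, and one of the two rules satisfies Theorem 3. ∎

### A.3 Estimation Error (Theorem 4)

Fix $\eta\in(0,1/2]$, and let $\alpha_\eta=\alpha(1-\eta)/(1+\eta)$. Let $\gamma_\eta$ solve (1) with $\alpha_\eta$ in place of $\alpha$. Choose $\eta$ so small that $\gamma_\eta\ge\gamma'$. Put

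$$u_0=\frac{C_0\log n}{\varepsilon s},\qquad u_1=\frac{4u_0}{\alpha}.$$

By taking $C$ large in the theorem, we may assume $u_1\le1$.

**Step 1: A good event.** By overlap, the actions can be generated using independent marks. A mark equals each action with probability $\varepsilon$ and is blank otherwise. A nonblank mark is played, and after a blank mark the action is drawn from the residual law. The pairs (context, mark) are i.i.d.

Let $\Omega$ be the following event, for $S$ and also for $J$ if it is nonempty. Every box of volume $u\ge u_0$ contains between $(1-\eta)su$ and $(1+\eta)su$ rows, including at least $M$ rows of each action.

For large $C_0$, we have $\mathbb P(\Omega^c)\le n^{-2}$. To see this, sandwich each box between two boxes on the grid of mesh $n^{-2}$. Their volumes differ from $u$ by at most $2d/n^2\le\eta u/4$. Apply Chernoff's bound to the row counts and mark counts of the grid boxes of volume at least $u_0/2$. Then take a union bound over the at most $(n^2+1)^{2d}$ grid boxes.

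**Step 2: Geometry on $\Omega$.** Every node of volume $u\ge u_1$ is split. Each child has at least $\alpha(1-\eta)su>(1+\eta)su_0$ rows of the growing sample. A box of volume below $u_0$ lies in a box of volume exactly $u_0$, so it cannot contain that many. Each child therefore has volume at least $u_0$. Applying the count bounds to the child shows that its volume is at least $\alpha_\eta u$.

Let $L(x)$ be the first node on the path to $x$ with volume below $u_1$. These nodes partition the cube. Each has volume at least $u_0$, so it contains an action-$a$ row of $S$. Hence the weights at $x$ sum to $1$ and are supported on rows in $L(x)$. In particular, $\int w_i\,dx\le u_1$.

**Step 3: Approximation error.** Fix the data and $(J,S)$ in $\Omega$. Follow the path of an independent uniform point $X$ until it reaches $L(X)$. For a coordinate $j$, track the quantity

$$W=(\text{side length in coordinate }j)\times(\text{volume})^{-\gamma_\eta}.$$

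Consider a split with volume fractions $f$ and $1-f$, both at least $\alpha_\eta$. If it is along $j$, the expected factor by which $W$ changes is

$$f^{2-\gamma_\eta}+(1-f)^{2-\gamma_\eta}\le\alpha_\eta^{2-\gamma_\eta}+(1-\alpha_\eta)^{2-\gamma_\eta}\le1 .$$

If it is along another coordinate, the expected factor is $f^{1-\gamma_\eta}+(1-f)^{1-\gamma_\eta}\le2^{\gamma_\eta}$.

The first case has probability at least $q$. By the definition of $\gamma_\eta$, the process $W$ is a supermartingale. It starts at $1$ and stops after boundedly many steps. Thus each side of $L(X)$ has expected length at most $u_1^{\gamma_\eta}$. Since $\mu$ is Lipschitz,

$$\mathbb E\Big[\mathbb 1_\Omega\int\Big|\sum_iw_i(x)\mu(x_i,a)-\mu(x,a)\Big|\,dx\Big]\le Cu_1^{\gamma'} .$$

**Step 4: Noise.** For $k=0$, apply the blind case of Theorem 1 at each $x$.

For $k=1$, replace $w_i$ by $w_i\mathbb 1\{\int w_i\,dx\le u_1\}$. The new smoother is honest, has influence at most $u_1$ under the uniform measure, and agrees with the tree on $\Omega$. By Theorem 1, its noise has expected $L^1$ norm at most

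$$C\sqrt{\frac sn(1+u_1s)}\le C'\sqrt{\frac{s\log n}{\varepsilon n}} .$$

For $k=3$, use the same modified weights and write $\xi_i=\xi_i'+\xi_i''$. Here $\xi_i'$ is $\xi_i\mathbb 1\{|\xi_i|\le1/\varepsilon\}$, centered given $x_i$. It is $(1/\varepsilon)$-sub-Gaussian, so Theorem 1 bounds its contribution by $C\sqrt{s\log n/(\varepsilon^3n)}$. The third moment bound gives $\mathbb E|\xi_i''|\le C\varepsilon^2$. Hence $\xi''$ contributes at most $u_1s\cdot C\varepsilon^2\le C'\varepsilon\log n$.

**Step 5: Remaining terms.** Let $\Lambda=1+\max_{i,a'}|Y_i(a')|$. Every tree's prediction, noise and approximation error is $O(\Lambda)$. By Cauchy–Schwarz, the event $\Omega^c$ contributes $O(n^{-1}(\mathbb E\Lambda^2)^{1/2})$. Replacing $\hat\mu$ by $\hat\mu_B$ costs at most $(\mathbb E\Lambda^2/B)^{1/2}$.

We have $\mathbb E\Lambda^2=O(\log n)$ for sub-Gaussian noise, and $\mathbb E\Lambda^2=O(n^{2/3})$ under third moments. Both terms are therefore covered by the stated bound. ∎

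### A.4 Regret (Theorem 5)

**Step 1: The regret bound.** The mean rewards are bounded, so we may assume $0<\omega<r$. For $n\ge I$, the first $n$ rows have overlap $\varepsilon=n^{-\kappa}/K$. Since $\kappa<\beta<1$, Theorem 4 applies for all $n$ beyond a fixed $n_0$.

The next context is uniform and independent of the forest. Exploration costs $O(n^{-\kappa})$. The greedy action loses at most $\sum_a|\hat\mu_B(x,a)-\mu(x,a)|$. Taking $\gamma'$ close to $\gamma$, we find that the expected regret in round $i$ is $O(i^{-r+\omega})$. For $k=3$, the term $n^{-1/6}$ is harmless because the definition of $r$ forces $r\le\gamma/(1+6\gamma)\le1/7$. Rounds before $n_0$ are covered by enlarging the constant.

This bound decreases in $i$. Its average over the last $T$ of the $I+T$ rounds is at most its average over all of them, which is $O((I+T)^{-r+\omega})$. Substitution shows that the stated $\kappa$ and $\beta$ make the three terms in $r$ equal.

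**Step 2: Comparison with $r_0$.** Let $\tau=2\alpha(1-\alpha)$, and let $g\in[0,1]$. By concavity,

$$\alpha^{2-g}+(1-\alpha)^{2-g}\le(1-\tau)^{1-g}\le1-\tau(1-g).$$

Also $2^g\le1+g$. At $g=q\tau$, the left side of (1) is therefore at most $1-q^2\tau(1-\tau)\le1$. Hence $\gamma\ge q\tau$.

For $\alpha\le0.2$ we have $q\tau\ge1.6\,q\alpha$, while $A\le1.25\,q\alpha/\log5<0.8\,q\alpha$. Thus $\gamma>2A$ and $A<1/2$. It follows that

$$\frac1\gamma+3+k<\frac1{2A}+6<\frac2A+3=\frac1{r_0}.\qquad∎$$
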